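# Perfect Sampling from Preference Feedback via Poisson Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from preferences often targets a softmax distribution, such as the KL-regularized optimal policy in language model alignment. Estimating the reward reaches this target only approximately. The known exact sampler is restricted to unstructured items, and its optimal cost was unknown. We give exact samplers whose worst-case cost matches that of sampling to constant accuracy, up to at most a logarithm. For Bradley–Terry–Luce feedback with $d$-dimensional features, temperature $\beta$ and inverse link slope $\kappa$, `Gamma-PS` returns an exact sample for any context from $O(\kappa d/\beta^2)$ comparisons in expectation. The comparisons are chosen without knowing the context, and the bound is optimal up to a constant. For passively observed comparisons among $n$ items, `Tree-PS` uses $O(\kappa R\log n)$ comparisons, where $R$ is the largest effective resistance of the comparison graph. This improves the previous bound by a factor of order at least $n/\log n$ and is worst-case optimal up to the logarithm.

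## 1 Introduction

Pairwise comparisons are a common source of supervision in ranking, recommendation and language model alignment. The goal is often to draw an answer from a distribution determined by the latent reward. For example, KL-regularized alignment asks for a reference policy tilted exponentially by the reward (Xiong et al., 2024). The usual method fits the reward and samples from the fitted policy. Its guarantees require order $1/\varepsilon^2$ comparisons for total variation (TV) error $\varepsilon$, and they never reach zero error. This leads to the question we study:

***How many comparisons are needed to draw a sample whose law is exactly the target?***

Fotakis et al. (2022) introduced this problem for $n$ unstructured items, with pairs drawn from a fixed distribution $Q$. They gave an efficient exact sampler based on coupling from the past. Their bound is $1/\lambda(Q)$ times a factor that grows at least linearly in $n$, where $\lambda(Q)$ is the spectral gap of the Laplacian of $Q$.

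To our knowledge, two questions have remained open. The first is the optimal cost in their model. The second is whether features allow exact sampling among responses that have *never been compared*, at a cost governed by the dimension.

The obstacle in the second question is normalization. Even if each unnormalized weight has an unbiased estimate, dividing by the sum of the estimates introduces bias. We attach Poisson arrival times to the comparisons, which gives reward estimates whose noise has a known law. We then perturb the normalizing constant in a way that depends on the proposed response. The perturbation makes the bias the same for all responses, so it affects only the acceptance probability.

Our contributions are as follows.

- We give an exact sampler for any distribution whose weights are products of real powers of unknown coin biases (Theorem 1). Its cost depends on the Euclidean norm of the exponents and not on the number of outcomes.
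- We determine the minimax cost of exact sampling from actively collected preferences with linear rewards. It is $\Theta(\kappa d/\beta^2)$ per sample (Theorems 2 and 3). In particular, $O(\kappa d\beta^{-2}\log(1/\varepsilon))$ comparisons collected in advance give TV error $\varepsilon$ at every context.
- In the model of Fotakis et al., we give an efficient exact sampler using $O(\kappa R\log n)$ comparisons, where $R\le 2/\lambda(Q)$ (Theorem 4). We prove a lower bound that matches up to the factor $\log n$ (Theorem 5).

## 2 Problem Setting

**Contexts and target policy.** Let $\mathcal C$ and $\mathcal A$ be finite, arbitrarily large sets of contexts and arms. A feature map $\varphi:\mathcal C\times\mathcal A\to\mathbb R^d$, a reference policy $\pi_{\rm ref}$ and a temperature $\beta\in(0,1]$ are known. For $\theta\in\mathbb R^d$, let
$$\pi_\theta(a\mid c)\propto \pi_{\rm ref}(a\mid c)\exp\big(\theta^\top\varphi(c,a)/\beta\big).$$
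The target is $\pi^\star=\pi_{\theta^\star}$ for an unknown $\theta^\star$. Write $\mathcal Z=\{\varphi(c,a)-\varphi(c,b):c\in\mathcal C,\ a,b\in\mathcal A\}$. By restricting to its span, we may assume that $\mathcal Z$ spans $\mathbb R^d$.

**Preference model.** Feedback follows the Bradley–Terry–Luce model. In a comparison $(c,a,b)$ with feature difference $z$, arm $a$ wins with probability $\mu(z^\top\theta^\star)$, where $\mu(u)=1/(1+e^{-u})$, independently of the past.

**Assumption 1.** For some $B\ge1$, every comparison that can be made satisfies $|z^\top\theta^\star|\le B$. We write $\kappa=1/\mu'(B)$.

Thus every winning probability $p$ satisfies $p(1-p)\ge1/\kappa$. Our exact samplers do not need to know $B$.

**Active and passive feedback.** With *active* feedback, a collector chooses comparisons sequentially. It may use earlier outcomes, but it does not know the context at which a sample will be requested.

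With *passive* feedback, we use the model of Fotakis et al. There are $n\ge2$ items, and the target is $\pi^\star_x\propto e^{\theta^\star_x}$. Each observation draws an unordered pair $\{x,y\}$ with probability $Q_{xy}$, and $y$ wins with probability $\pi^\star_y/(\pi^\star_x+\pi^\star_y)$. The support of $Q$ is a connected graph. We write $R$ for the largest effective resistance between two items when the conductances are $Q_{xy}$. If $L_Q$ is the Laplacian, then
$$R=\max_{x,y}\,(e_x-e_y)^\top L_Q^{+}(e_x-e_y)\le 2/\lambda(Q).$$

**Performance measure.** A sampler receives a context $c$, reads the stream of comparisons until a stopping time $\tau$, and returns an arm. It is *perfect* if this arm has law exactly $\pi^\star(\cdot\mid c)$ for every $c$ and every admissible $\theta^\star$. Its *cost* is $\max_c\mathbb E\tau$.

As in Fotakis et al., the law of the output includes the randomness of the comparisons. Independent samples therefore require fresh comparisons.

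Running times count real arithmetic, special functions and draws from standard distributions at unit cost. In the active case we use two oracles. One maximizes a quadratic form over $\mathcal Z$, and the other samples from $\pi_\theta(\cdot\mid c)$ for a given $\theta$. Both can be implemented by enumeration.

## 3 Algorithms for Perfect Sampling from Preference Feedback

We first describe a sampler that works with arbitrary coins, and then choose the comparisons that serve as its coins. Passive feedback is treated in Section 3.4.

### 3.1 Reward estimation using Poisson clocks

Consider $m$ coins with unknown biases $p_i\in(0,1]$. We are given a distribution $\nu$ on $\mathcal A$ and vectors $\alpha_a\in\mathbb R^m$ with $\|\alpha_a\|_2\le M$, where $M\ge1$. For $y\in\mathbb R^m$, define
$$Z(y)=\sum_a\nu(a)e^{\alpha_a^\top y},\qquad q_y(a)=\nu(a)e^{\alpha_a^\top y}/Z(y).$$
We want a sample from $q_{y^\star}$, where $y_i^\star=\log p_i$.

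Set $r=\lceil 8M^2\rceil$ and $s=r-2M$, and let $\psi$ be the digamma function. Flip coin $i$ until it has shown $r$ heads. Give each flip an independent unit exponential duration, and let $S_i$ be the total duration. By Poisson thinning, $p_iS_i\sim\mathrm{Gamma}(r)$. This observation is due to Huber (2017).

Let $\xi^{(k)}$ denote a vector of independent copies of $\psi(k)-\log X$, where $X\sim\mathrm{Gamma}(k)$. This vector has mean zero. The estimates
$$Y_i=\psi(r)-\log S_i \tag{1}$$
satisfy $Y=y^\star+\xi^{(r)}$, so the noise law is known. When all $v_i<k$, its moment generating function is
$$F_k(v)=\mathbb E\, e^{v^\top\xi^{(k)}}=\prod_{i=1}^m e^{v_i\psi(k)}\frac{\Gamma(k-v_i)}{\Gamma(k)}. \tag{2}$$

### 3.2 `Gamma-PS`

> **`Gamma-PS`.** Repeat the following round, with fresh flips, until an arm is returned.
> 1. Compute $Y$ by (1).
> 2. Draw $a,b$ independently from $q_Y$.
> 3. Independently for each $i$, draw $W_i\sim\mathrm{Beta}(s+\alpha_{b,i},\,2M-\alpha_{a,i})$. Set $U_i=\psi(s)-\psi(r)-\log W_i$.
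> 4. Return $a$ with probability
> $$\frac{e^{-M^2/r}F_s(-\alpha_b)}{F_r(\alpha_a-\alpha_b)}\cdot\frac{Z(Y)^2}{Z(Y+U)\,Z(Y-U)}. \tag{3}$$

The partition functions in (3) need not be computed. Appendix A.1 implements that factor by sampling.

**Selecting the comparisons.** Choose $d$ vectors from $\mathcal Z$ greedily, each farthest from the span of its predecessors, and take two copies of each. Call the resulting list $z_1,\dots,z_{2d}$, and let $V=\sum_jz_jz_j^\top$. While
$$\max_{c,a,b}\|\varphi(c,a)-\varphi(c,b)\|_{V^{-1}}^2>2, \tag{4}$$
add a maximizing difference to the list and update $V$. Then delete a member with the smallest $\|z_j\|_{V^{-1}}$ and update $V$ again.

The maximization in (4) is the uncertainty rule of Das et al. (2024) and Verma et al. (2025). The deletion step comes from exchange methods in experimental design (Fedorov, 1972; Bhaskara et al., 2023).

**Turning comparisons into coins.** Each $z_j$ supplies two coins, with biases $\mu(z_j^\top\theta^\star)$ and $\mu(-z_j^\top\theta^\star)$. Every flip uses a new comparison. Given a context $c$, fix any arm $a_0$ and set
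$$x_{a,j}=\beta^{-1}z_j^\top V^{-1}\big(\varphi(c,a)-\varphi(c,a_0)\big),\qquad \alpha_a=(x_a,-x_a). \tag{5}$$
We run `Gamma-PS` with $m=4d$, $M=2/\beta$ and $\nu=\pi_{\rm ref}(\cdot\mid c)$. Only Step 1 uses feedback, and that step does not depend on $c$.

### 3.3 Theoretical Results

Our first result concerns arbitrary coins.

**Theorem 1.** *In the setting of Section 3.1, `Gamma-PS` returns an exact sample from $q_{y^\star}(a)\propto\nu(a)\prod_ip_i^{\alpha_{a,i}}$. Each round succeeds with probability at least $3/4$. In expectation, the algorithm uses at most $12M^2\sum_i1/p_i$ flips and $O(m)$ draws from distributions $q_y$ with known $y$.*

**Proof sketch.** Proposing $a$ tilts the noise in coordinate $i$ from gamma shape $r$ to shape $r-\alpha_{a,i}$. The bias of $1/Z(Y)$ therefore depends on $a$. Multiplying by a suitable beta variable lowers each of these shapes to the common value $s$. Steps 3 and 4 replace $1/Z(Y)$ by its value after this multiplication, and the resulting bias is the same for every arm. Complete proofs of all results appear in Appendix A.

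The next lemma, a standard property of exchange methods, bounds the exponents in (5).

**Lemma 1.** *The selection procedure stops after at most $d\log_{3/2}d$ exchanges. At that point $\|z\|_{V^{-1}}^2\le2$ for all $z\in\mathcal Z$.*

Combining the two gives the guarantee for active feedback.

**Theorem 2 (Active feedback).** *Under Assumption 1, `Gamma-PS` with the coins and exponents in (5) is perfect and has cost at most $96\kappa d/\beta^2$. It makes $O(d)$ calls to the sampling oracle in expectation.*

*For any $\varepsilon\in(0,1/2)$, a fixed budget of $O(\kappa d\beta^{-2}\log(1/\varepsilon))$ comparisons gives an output law within TV distance $\varepsilon$ of $\pi^\star(\cdot\mid c)$ for every $c$.*

The cost cannot be reduced by allowing a small constant error, or by producing many samples together. Let $\varepsilon_0=1/320$.

**Theorem 3 (Active lower bound).** *For all $d,k\ge1$, $B\ge1$ and $\beta\in(0,1]$, there are features and a reference policy with the following property. Any collector and sampler whose output is within TV distance $\varepsilon_0$ of $\pi^\star(\cdot\mid c)^{\otimes k}$, for all admissible $\theta^\star$ and all $c$, have worst-case cost $\Omega(k\kappa d/\beta^2)$.*

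Theorem 1 also applies when rewards are the means of the coins. Dughmi et al. (2017) solve the following problem with $O(\gamma^4m^2\log(\gamma m))$ flips.

**Corollary 1.** *Given coins with unknown means $v_1,\dots,v_m\in[0,1]$ and a number $\gamma\ge1$, one can sample $i$ with probability exactly proportional to $e^{\gamma v_i}$ using $O(\gamma^2m)$ flips in expectation.*

### 3.4 Perfect Sampling with Passive Feedback

With passive feedback, most pairs may never be observed, so we cannot rely on repeating a comparison. We instead view each outcome as an arrow from the loser to the winner.

A set of comparisons determines an undirected multigraph $G$ and a vector $t$ of win counts. Let $h_G(t)$ be the number of orientations of the labeled edges of $G$ with win vector $t$. This number can be approximated in randomized polynomial time (Fact 3).

> **One round of `Tree-PS`, with parameter $g$.** Set $L=128g$ and $N=C_0g\log n$, where $C_0$ is a large absolute constant.
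> 1. Read $\mathrm{Poisson}(N)$ comparisons and form $(G,t)$. For each item $y$, approximate $h_G(t+e_1-e_y)$ within a factor of 2, with failure probability at most $1/(100n)$. Fail if any value is zero. Otherwise normalize the values to a probability vector $w$.
> 2. Read another $\mathrm{Poisson}(N)$ comparisons and give them independent uniform times in $[0,N]$. Keep each arrow $x\to y$ with probability $\min\{1,w_x/w_y\}$.
> 3. Introduce a sink $\partial$. For each item $x$, add arrows $x\to\partial$ on $[0,N]$ at Poisson rate $w_x/L$.
> 4. Stack the arrows leaving each item, with the earliest on top. While the top arrows contain a directed cycle, remove the arrows of that cycle. Fail if a stack is ever empty.
> 5. If exactly one top arrow points to $\partial$, return the item it leaves. Otherwise fail.

Steps 3–5 adapt the cycle-popping sampler of Propp and Wilson (1998). They work quickly when $w$ is within a constant factor of the target. The main difficulty is to obtain such weights from so few comparisons. We do so in Step 1, which we analyze by reversing a random path of outcomes.

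**Lemma 2.** *If $g\ge\kappa R$, then with probability at least $0.98$, Step 1 produces $w$ with $1/64\le\pi^\star_x/w_x\le64$ for all $x$.*

The accuracy of $w$ affects only the probability of success.

**Lemma 3.** *For every $g>0$ and every positive $w$, Steps 2–5 return item $x$ with probability $\rho\,\pi^\star_x$, where $\rho$ does not depend on $x$. If $g\ge\kappa R$ and $w$ satisfies the conclusion of Lemma 2, then $\rho\ge0.49$.*

`Tree-PS` runs rounds with $g=(1+\eta)^j$ for $j=0,1,\dots$ until one succeeds, where $\eta>0$ is a small absolute constant. It needs to know neither $Q$ nor $B$.

**Theorem 4 (Passive feedback).** *Under Assumption 1, `Tree-PS` is perfect. Its cost is $O(\kappa R\log n)$, which is $O(\kappa\log n/\lambda(Q))$. Its expected running time is polynomial in $n$ and $\kappa R$.*

**Theorem 5 (Passive lower bound).** *Consider samplers that know $Q$ and have TV error at most $\varepsilon_0$ for every admissible $\theta^\star$.*

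1. *For all $n\ge4$, $B\ge1$ and $R_0\ge n$, there is a $Q$ with $R_0\le R\le4R_0$ for which the worst-case cost is $\Omega(\kappa R)$.*
2. *For every $Q$ whose support has maximum degree at most $e^{B-1}/2$, the worst-case cost is $\Omega(R)$.*

For example, on the uniform path $R=(n-1)^2$ and $\lambda(Q)=\Theta(n^{-3})$. For constant $B\ge3$, the optimal cost lies between $\Omega(n^2)$ and $O(n^2\log n)$. The earlier upper bound is of order at least $n^4$.

## 4 Related Work

**Perfect sampling from comparisons.** The closest work is Fotakis et al. (2022). The idea of learning rough weights and using them to rescale a comparison chain is theirs. `Tree-PS` changes both the estimator and the exact sampling stage. Its Poisson clocks let all items draw on the same window of observations. Their work does not cover features or temperatures.

**Bernoulli factories.** Exact simulation from unknown coins has been studied by Keane and O'Brien (1994) and Nacu and Peres (2005). Morina et al. (2022) treat rational functions of the biases, and Dughmi et al. (2017) treat linear and exponential weights. Theorem 1 allows arbitrary real exponents. It uses the gamma estimator of Huber (2017) and the Poisson acceptance test of Beskos and Roberts (2005). The new step is the beta perturbation of the normalizing constant.

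**Learning from preferences.** Das et al. (2024) and Verma et al. (2025) select comparisons actively to control the worst suboptimality over contexts. Xiong et al. (2024) study the KL-regularized objective. For unstructured items, Shah et al. (2016) and Hendrickx et al. (2019) relate estimation error to the Laplacian and to resistances. Chierichetti et al. (2026) learn the choice distributions on all subsets with $\Theta(n\varepsilon^{-2}\log n)$ adaptive queries. These works control a fitted model given the data, whereas we control the law of a sample. Our bounds do not imply faster estimation.

## 5 Conclusion

With actively collected preferences and linear rewards, an exact sample from the regularized optimal policy costs $\Theta(\kappa d/\beta^2)$ comparisons in the worst case. This is the same order as a sample of constant accuracy. With passive comparisons among $n$ items, the worst-case cost is $\kappa R$ up to a factor of $\log n$.

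We do not know whether that logarithm is necessary. The running time of `Tree-PS` is polynomial but large, because it approximates permanents. Passive feedback with general features also remains open.

## References

- Beskos, A., Roberts, G. (2005). Exact simulation of diffusions. *Annals of Applied Probability.*
- Bhaskara, A., Mahabadi, S., Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS.*
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- Das, N., Chakraborty, S., Pacchiano, A., Chowdhury, S. R. (2024). Active preference optimization for sample efficient RLHF. arXiv:2402.10500.
- Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC.*
- Fedorov, V. (1972). *Theory of Optimal Experiments.* Academic Press.
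- Fotakis, D., Kalavasis, A., Tzamos, C. (2022). Perfect sampling from pairwise comparisons. *NeurIPS.*
- Hendrickx, J., Olshevsky, A., Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. *ICML.*
- Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms.*
- Jerrum, M., Sinclair, A., Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *JACM.*
- Kahn, J., Kim, J. H., Lovász, L., Vu, V. (2000). The cover time, the blanket time, and the Matthews bound. *FOCS.*
- Keane, M., O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS.*
- Lyons, R., Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge University Press.
- Mihail, M., Winkler, P. (1996). On the number of Eulerian orientations of a graph. *Algorithmica.*
- Morina, G., Łatuszyński, K., Nayar, P., Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability.*
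- Nacu, Ş., Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability.*
- Propp, J., Wilson, D. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *Journal of Algorithms.*
- Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., Wainwright, M. (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR.*
- Verma, A., Lin, X., Dai, Z., Rus, D., Low, B. K. H. (2025). Active human feedback collection via neural contextual dueling bandits. arXiv:2504.12016.
- Xiong, W., et al. (2024). Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. *ICML.*

## A Deferred Proofs

We first list the known results used below.

**Fact 1 (Gamma and beta variables).**

1. If $X\sim\mathrm{Gamma}(k+l)$ and $W\sim\mathrm{Beta}(k,l)$ are independent, then $XW\sim\mathrm{Gamma}(k)$.
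2. For such $W$ and $v>-k$, we have $\mathbb EW^v=\frac{\Gamma(k+v)\Gamma(k+l)}{\Gamma(k)\Gamma(k+l+v)}$. Also, $\mathbb E\log W=\psi(k)-\psi(k+l)$ and $\operatorname{Var}(\log W)\le\psi'(k)$.
3. For $x>0$, we have $0<\psi'(x)\le1/x+1/x^2$.

**Fact 2 (Networks; Propp and Wilson, 1998; Lyons and Peres, 2016, Chapters 2 and 4).** Consider a finite connected graph with conductances $C_{xy}$ and effective resistances $R_C(x,y)$.

1. $R_C(x,y)$ is the least energy $\sum_ef_e^2/C_e$ of a unit flow $f$ from $x$ to $y$. There is a potential $v$ with values in $[0,1]$, $v_x=1$, $v_y=0$ and $\sum_{\{i,j\}}C_{ij}(v_i-v_j)^2=1/R_C(x,y)$.
2. Let $u$ be positive, and start the continuous-time chain with rates $C_{xy}/u_x$ at $x$. Its total time at $x$ before hitting $y$ is exponential with mean $u_xR_C(x,y)$.
3. Fix a root. Give every other vertex an infinite stack of independent arrows, with probabilities proportional to the conductances. Cycle popping ends almost surely, and the popped cycles do not depend on the order of popping. The final tree is independent of the popped cycles and has probability proportional to $\prod_eC_e$.
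4. That tree contains the edge $\{x,y\}$ with probability $C_{xy}R_C(x,y)$.

**Fact 3 (Counting orientations).** The permanent of a 0–1 matrix can be approximated within a factor of 2, with failure probability $\delta$, in time polynomial in its size and $\log(1/\delta)$ (Jerrum et al., 2004). The same holds for $h_G(t)$, by the reduction used by Mihail and Winkler (1996). Take one row per edge and $t_x$ columns per item $x$, with entries indicating incidence. The permanent is $h_G(t)\prod_xt_x!$. If some $t_x<0$, then $h_G(t)=0$.

### A.1 Proof of Theorem 1 and Corollary 1

**The algorithm is well defined.** Since $r\ge8M^2\ge8M$, all beta parameters are positive and all values of $F_r$ and $F_s$ in (3) are finite. Moreover, $r-3M\ge5r/8\ge5$, so Fact 1 gives
$$\psi'(x)\le2/r\qquad\text{for }x\ge r-3M. \tag{6}$$
Expanding $\log\Gamma$ to second order in (2), we obtain
$$F_s(v)\le e^{\|v\|^2/r}\le e^{M^2/r}\qquad\text{for }\|v\|\le M. \tag{7}$$
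Jensen's inequality gives $F_r\ge1$, so the first factor in (3) is at most one. The second is at most one by Cauchy–Schwarz.

**The output law given $Y$.** Let $P_a$ be the law that $U$ would have if the $W_i$ were independent $\mathrm{Beta}(s,2M-\alpha_{a,i})$ variables. By Fact 1 and (2),
$$\mathbb E_{P_a}e^{-\alpha_b^\top U}
=\prod_i e^{\alpha_{b,i}(\psi(r)-\psi(s))}\frac{\Gamma(s+\alpha_{b,i})\,\Gamma(r-\alpha_{a,i})}{\Gamma(s)\,\Gamma(r-\alpha_{a,i}+\alpha_{b,i})}
=\frac{F_s(-\alpha_b)F_r(\alpha_a)}{F_r(\alpha_a-\alpha_b)}.$$
Because $e^{-\alpha_b^\top U}\propto\prod_iW_i^{\alpha_{b,i}}$, the law used in Step 3 has density $e^{-\alpha_b^\top U}/\mathbb E_{P_a}e^{-\alpha_b^\top U}$ with respect to $P_a$.

Multiply this density by (3) and average over $b$, using $\sum_bq_Y(b)e^{-\alpha_b^\top U}=Z(Y-U)/Z(Y)$. For a single round, this gives
$$\begin{aligned}
\mathbb P(\text{return }a\mid Y)
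&=e^{-M^2/r}\,\frac{q_Y(a)}{F_r(\alpha_a)}\,\mathbb E_{P_a}\frac{Z(Y)}{Z(Y+U)}\\
&=e^{-M^2/r}\,\nu(a)e^{\alpha_a^\top y^\star}\,\frac{e^{\alpha_a^\top\xi^{(r)}}}{F_r(\alpha_a)}\,\mathbb E_{P_a}\frac1{Z(y^\star+\xi^{(r)}+U)}.
\end{aligned}$$

**Averaging over $Y$.** Write $\xi_i^{(r)}=\psi(r)-\log X_i$. The factor $e^{\alpha_a^\top\xi^{(r)}}/F_r(\alpha_a)$ is a likelihood ratio proportional to $\prod_iX_i^{-\alpha_{a,i}}$. Under the tilted law, the $X_i$ are independent $\mathrm{Gamma}(r-\alpha_{a,i})$ variables.

Since $s+(2M-\alpha_{a,i})=r-\alpha_{a,i}$, Fact 1 gives $X_iW_i\sim\mathrm{Gamma}(s)$. Hence the vector with coordinates $\xi^{(r)}_i+U_i=\psi(s)-\log(X_iW_i)$ has the law of $\xi^{(s)}$, for every $a$. Therefore
$$\mathbb P(\text{return }a)=\rho\,q_{y^\star}(a),\qquad \rho=e^{-M^2/r}\,\mathbb E\frac{Z(y^\star)}{Z(y^\star+\xi^{(s)})}.$$
The constant $\rho$ does not depend on $a$, which proves exactness. By Jensen's inequality and (7),
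$$\rho\ge\frac{e^{-M^2/r}}{\sum_aq_{y^\star}(a)F_s(\alpha_a)}\ge e^{-2M^2/r}\ge e^{-1/4}>\frac34.$$
A round uses $r\sum_i1/p_i$ flips in expectation, and $r\le9M^2$. Wald's identity gives the stated bound on flips.

**Implementing the second factor of (3).** Let $f(u)=\log Z(Y+uU)$. Then $f''(u)$ is the variance of $\alpha_a^\top U$ under $q_{Y+uU}$.

Draw $u$ from the density $1-|u|$ on $[-1,1]$. Draw $a',a''$ independently from $q_{Y+uU}$, and let $\chi=\frac12((\alpha_{a'}-\alpha_{a''})^\top U)^2$. Given $Y$ and $U$,
$$\mathbb E\chi=\int_{-1}^1(1-|u|)f''(u)\,du=f(1)+f(-1)-2f(0),\qquad 0\le\chi\le\Lambda:=2M^2\|U\|^2.$$
Generate $\mathrm{Poisson}(\Lambda)$ independent copies of $\chi$, and let each cause rejection with probability $\chi/\Lambda$. The probability of no rejection is $e^{-\mathbb E\chi}$, which is the required factor.

Given $a$ and $b$, Fact 1 and (6) imply
$$\operatorname{Var}(U_i)\le2/r,\qquad |\mathbb EU_i|\le(2/r)\big(|\alpha_{b,i}|+|\alpha_{b,i}-\alpha_{a,i}|\big).$$
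Thus $\mathbb E\Lambda\le2M^2(2m/r+36M^2/r^2)\le m/2+2$. Each round uses $O(m)$ draws in expectation. ∎

**Proof of Corollary 1.** Flip coin $i$ a $\mathrm{Poisson}(1)$ number of times, and report heads if no flip is a tail. The new coin has bias $e^{v_i-1}\ge1/e$ and uses one flip in expectation. Apply Theorem 1 to the new coins, with uniform $\nu$, $\alpha_i=\gamma e_i$ and $M=\gamma$. ∎

### A.2 Proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $\ell_k$ be the distance attained at the $k$-th greedy step. Initially $\det V=2^d\prod_k\ell_k^2$.

In the Gram–Schmidt basis of the greedy vectors, the $k$-th coordinate of every $z\in\mathcal Z$ has magnitude at most $\ell_k$. By Hadamard's inequality, every list of $2d$ vectors therefore has $\det V\le(2d)^d\prod_k\ell_k^2$.

Adding $z$ multiplies the determinant by $1+\|z\|_{V^{-1}}^2>3$. After the update, the $2d+1$ values $\|z_j\|_{V^{-1}}^2$ sum to $d$, so the smallest is below $1/2$. Deleting that vector multiplies the determinant by $1-\|z_j\|_{V^{-1}}^2>1/2$.

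Each exchange thus gains a factor of more than $3/2$, and the total gain is at most $d^d$. The norm bound is the stopping condition. ∎

**Proof of Theorem 2.** By (5) and Lemma 1,
$$\|\alpha_a\|^2=2\beta^{-2}\|\varphi(c,a)-\varphi(c,a_0)\|_{V^{-1}}^2\le4/\beta^2=M^2.$$
For $y=(y^+,y^-)\in\mathbb R^{4d}$, put $\theta(y)=V^{-1}\sum_jz_j(y_j^+-y_j^-)$. Then
$$\alpha_a^\top y=\theta(y)^\top\big(\varphi(c,a)-\varphi(c,a_0)\big)/\beta,$$
so $q_y=\pi_{\theta(y)}(\cdot\mid c)$. Since $\log\mu(u)-\log\mu(-u)=u$, we have $\theta(y^\star)=\theta^\star$.

The two coins of each $z_j$ contribute $1/p+1/(1-p)\le\kappa$ to $\sum_i1/p_i$. Theorem 1 now gives exactness, the oracle bound, and cost at most $12\cdot4\beta^{-2}\cdot2d\kappa$.

For the fixed budget, let $k=\lceil\log_4(2/\varepsilon)\rceil$ and collect $\lceil32\kappa drk\rceil$ comparisons. Completing $k$ rounds requires $4drk$ heads, and every flip is a head with probability at least $1/\kappa$. By the Chernoff bound, the budget falls short with probability at most $e^{-12drk}\le4^{-k}$. All $k$ rounds fail with probability at most $4^{-k}$.

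Return an arbitrary arm if no round succeeds within the budget. The output then agrees with that of the perfect sampler with probability at least $1-\varepsilon$. ∎

### A.3 Proof of Lemma 2, Lemma 3 and Theorem 4

In both batches of a round, the arrows $x\to y$ can be viewed as independent Poisson processes on $[0,N]$ with rates
$$a_{xy}=Q_{xy}\frac{\pi^\star_y}{\pi^\star_x+\pi^\star_y}\ \ge\ c_{xy}:=\frac{Q_{xy}}\kappa.$$

**Proof of Lemma 2.** Let $T=(G,t)$, and let $P$ be its probability mass function. For $z=e_x-e_y$, write $T+z=(G,t+z)$. Given $G$, each orientation with win vector $t$ has probability proportional to $\prod_v(\pi^\star_v)^{t_v}$. Hence
$$\frac{h_G(t+z)}{h_G(t)}=\frac{\pi^\star_y}{\pi^\star_x}\cdot\frac{P(T+z)}{P(T)}. \tag{8}$$
To control the last ratio, we prove that for all $x\ne y$ and every set $E$,
$$\mathbb P(T+z\in E)\le2\,\mathbb P(T\in E)+\delta,\qquad\delta=2ne^{-N/(60\kappa R)}. \tag{9}$$

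*Step 1: Reduction to symmetric rates.* Split the arrows into independent processes with rates $c_{uv}$ and $a_{uv}-c_{uv}$. The statistic $T$ is additive, so conditioning on the second family only translates $E$. It suffices to prove (9) for the symmetric rates $c_{uv}$.

*Step 2: Path reversal.* Give each item its own time axis carrying its outgoing arrows, extended beyond time $N$. Start a walk at $x$. While at $v$, the walk advances along the axis of $v$, and it follows the next arrow it meets. This is the Markov chain with rates $c_{uv}$.

Let $\ell_v$ be the time the walk has spent at $v$. Let $I_{xy}\le N$ be the value of $\ell_y$ when $\max_v\ell_v$ first reaches $N$.

Consider timed paths $\omega$ that visit $x=v_0,\dots,v_k=y$ for durations $s_0,\dots,s_k$. Give them the measure
$$\mathfrak m_{xy}(d\omega)=\prod_{i<k}c_{v_iv_{i+1}}\prod_{i\le k}e^{-c_{v_i}s_i}\,ds_i,\qquad c_v=\sum_uc_{vu}.$$
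This is the law of the walk up to a given time, restricted to being at $y$ at that time, and integrated over the time.

Given such an initial path, the unread parts of the axes are independent Poisson processes. By Fubini's theorem, for bounded $f$,
$$\mathbb E[I_{xy}f(T)]=\int\mathbf 1\{\max_v\ell_v(\omega)\le N\}\;\mathbb E f\big(T(\omega)+T'_{\ell(\omega)}\big)\,\mathfrak m_{xy}(d\omega).$$
Here $T(\omega)$ is the statistic of the traversed arrows. The term $T'_\ell$ is the statistic of independent Poisson counts of arrows $v\to u$ with means $c_{vu}(N-\ell_v)$.

Reversing $\omega$ maps $\mathfrak m_{xy}$ to $\mathfrak m_{yx}$. It preserves every $\ell_v$ and the undirected edges. The winners change from $v_1,\dots,v_k$ to $v_0,\dots,v_{k-1}$, so $T(\omega)$ becomes $T(\omega)+z$. Therefore
$$\mathbb E[I_{xy}f(T+z)]=\mathbb E[I_{yx}f(T)]. \tag{10}$$

*Step 3: Concentration of $I_{xy}$.* This is the usual blanket time estimate (compare Kahn et al., 2000). Stop the walk from $x$ when $\ell_x=\tau_0:=3N/4$. For $v\ne x$, let $R_v\le\kappa R$ be the resistance between $x$ and $v$ under the conductances $c$.

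By Fact 2(2) and the strong Markov property, $\ell_v$ is a sum of $\mathrm{Poisson}(\tau_0/R_v)$ independent exponentials of mean $R_v$. Thus $\mathbb Ee^{\lambda\ell_v}=\exp(\tau_0\lambda/(1-\lambda R_v))$ for $\lambda<1/R_v$.

Take $1-\lambda R_v=b^{-1/2}$ in the Chernoff bound. The tail beyond $b\tau_0$ then has probability at most $\exp(-(\sqrt b-1)^2\tau_0/R_v)$. This is the upper tail for $b>1$ and the lower tail for $b<1$.

Using $b=4/3$ and $b=2/3$, all $\ell_v$ lie in $(N/2,N)$ with probability at least $1-\delta$. On this event $I_{xy}\ge N/2$. Since $I_{yx}\le N$, identity (10) with $f=\mathbf 1_E$ gives (9).

*Step 4: Bounding the ratio.* Apply (9) to $E=\{S:P(S-z)>4P(S)\}$. We get
$$4\,\mathbb P(T\in E)\le\mathbb P(T+z\in E)\le2\,\mathbb P(T\in E)+\delta.$$
It follows that
$$\mathbb P\big(P(T-z)>4P(T)\big)\le\delta/2,\qquad \mathbb P\big(P(T)>4P(T+z)\big)\le2\delta.$$
The same bounds hold for $-z$. Hence $P(T+z)/P(T)\in[1/4,4]$ with probability at least $1-3\delta$.

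Take $x=1$ and a union bound over $y$. For large $C_0$ we have $3n\delta\le0.01$. The approximate counts fail with total probability at most $0.01$. Outside these events, (8) shows that the ratios $w_y/\pi^\star_y$ are within a factor of $64$ of one another. Both vectors sum to one, which proves the lemma. ∎

**Proof of Lemma 3.** Put $u_x=\pi^\star_x/w_x$ and define the symmetric conductances
$$C_{xy}=\frac{Q_{xy}\,\pi^\star_x\pi^\star_y}{(\pi^\star_x+\pi^\star_y)\max\{w_x,w_y\}},\qquad C_{x\partial}=\frac{\pi^\star_x}L.$$
After Steps 2 and 3, arrows $x\to y$ have rate $C_{xy}/u_x$, including when $y=\partial$. For the analysis, extend all the processes to infinite time. In each stack the destinations are independent of one another and of the arrival times.

*Exactness.* By Fact 2(3), cycle popping on the infinite stacks gives a spanning tree with probability proportional to $\prod_eC_e$. Let $\sigma_x$ be the arrival time of the final top arrow at $x$. Step 4 succeeds exactly when $\max_x\sigma_x\le N$.

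The vector $\sigma$ is determined by the popped cycles and the arrival times. It is therefore independent of the final tree, and success in Step 4 does not change the law of that tree.

A tree in which $x$ is the only neighbor of $\partial$ consists of the edge $\{x,\partial\}$ and an arbitrary spanning tree of the items. The total weight of such trees is $\pi^\star_x/L$ times a constant independent of $x$. This proves the first claim.

*Success probability.* Suppose that $g\ge\kappa R$ and all $u_x\in[1/64,64]$. If $w_y\ge w_x$, then
$$C_{xy}=Q_{xy}\,u_y\,\frac{\pi^\star_x}{\pi^\star_x+\pi^\star_y}\ge\frac{Q_{xy}}{64\kappa}.$$
So any two items are joined by a unit flow that avoids $\partial$ and has energy at most $64g$.

To send a unit flow from $x$ to $\partial$, send mass $\pi^\star_y$ along such a flow to each $y$, and then across the edge $\{y,\partial\}$. By convexity of energy,
$$R_C(x,\partial)\le64g+\sum_y(\pi^\star_y)^2\frac L{\pi^\star_y}=64g+L=\frac32L.$$
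By Fact 2(4), the expected degree of $\partial$ is $\sum_x(\pi^\star_x/L)R_C(x,\partial)\le3/2$. The degree is always at least one, so it equals one with probability at least $1/2$.

To bound $\sigma_x$, begin by popping the cycles met by the walk from $x$ to $\partial$. After that walk, the top arrows lead from $x$ to $\partial$, so the stack of $x$ is never popped again. The order of popping is irrelevant, and hence $\sigma_x$ equals the time this walk spends at $x$.

By Fact 2(2), $\sigma_x$ is exponential with mean $u_xR_C(x,\partial)\le96L$. Thus $\mathbb P(\max_x\sigma_x>N)\le ne^{-N/(96L)}\le0.01$ for large $C_0$. This gives $\rho\ge0.49$. ∎

**Proof of Theorem 4.** Rounds use fresh data. By Lemma 3, each round returns $x$ with probability proportional to $\pi^\star_x$. By Lemmas 2 and 3, each round with $g\ge\kappa R$ succeeds with probability at least $1/3$. The algorithm therefore stops almost surely and is perfect.

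A round reads at most $2C_0g\log n$ comparisons in expectation. By Fact 3, its expected running time is $O((ng)^{c_1})$ for an absolute constant $c_1\ge1$. Choose $\eta$ so that $\frac23(1+\eta)^{c_1}<1$. Summing the geometric series over rounds before and after $g$ reaches $\kappa R$ proves both bounds. ∎

### A.4 Proof of Theorem 3 and Theorem 5

Both proofs use the following two-point argument. Suppose two admissible parameters have targets at TV distance at least $1/40$. Suppose also that a sampler has error at most $\varepsilon_0$ and cost at most $N$ under both.

By Markov's inequality, stopping after $N'=\lfloor N/\varepsilon_0\rfloor$ comparisons changes each output law by at most $\varepsilon_0$. The two laws of the first $N'$ comparisons are therefore at TV distance at least $1/40-4\varepsilon_0=1/80$. By Pinsker's inequality, their KL divergence is $\Omega(1)$.

We bound this divergence from above using the chain rule and
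$$\mathrm{KL}\big(\mathrm{Ber}(\mu(u))\,\|\,\mathrm{Ber}(\mu(u'))\big)\le\tfrac12(u-u')^2\max_{v\text{ between }u,u'}\mu'(v),\qquad \mu'(v)\le\min\Big\{\frac14,\frac{e^{|v-B|}}\kappa\Big\}. \tag{11}$$
The first inequality is Taylor's theorem for $\log(1+e^u)$. The second uses $|\mu''|\le\mu'$.

**Proof of Theorem 3.** Take contexts $i\in\{1,\dots,d\}$, arms $a\in\{0,1\}$ and features $\varphi(i,a)=ae_i$. Choose the reference policy so that $\pi_{\rm ref}(1\mid i)/\pi_{\rm ref}(0\mid i)=e^{-(B-1)/\beta}$. Let
$$\theta^0=(B-1)(1,\dots,1),\qquad \theta^i=\theta^0+(\beta/\sqrt k)\,e_i.$$
At context $i$, the two targets are $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(\mu(1/\sqrt k))$. Their TV distance is at least $0.23/\sqrt k$, so their Hellinger affinity is at most $1-0.026/k$. The $k$-fold products are therefore at TV distance at least $1-e^{-0.026}\ge1/40$.

The collector does not know the requested context. Under $\theta^0$, some context $i$ receives at most $N'/d$ of the first $N'$ comparisons in expectation. By (11), the divergence between $\theta^0$ and $\theta^i$ is at most $eN'\beta^2/(2k\kappa d)$. Requesting context $i$ gives $N=\Omega(k\kappa d/\beta^2)$. ∎

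**Proof of Theorem 5.** *Part 1.* Take two stars with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ items. Join their centers by an edge of probability $1/R_0$, and spread the remaining probability evenly over the star edges. Each star edge has resistance at most $4n/3$, so $R_0\le R\le4R_0$.

Let $\theta$ equal $-(B-1)$ at the second center and zero elsewhere. Obtain $\theta'$ by adding one to every item of the second star. Both parameters are admissible.

Under $\theta$, the second star has target mass in $[1/3,3/5]$. Under $\theta'$ its odds are multiplied by $e$, so the targets differ by more than $1/40$ in TV. Only comparisons on the joining edge change in law. By (11), the divergence is at most $e^2N'/(2\kappa R_0)$. Hence $N=\Omega(\kappa R)$.

*Part 2.* Choose items $x,y$ at resistance $R$, and let $v$ be the potential from Fact 2(1). With graph distance taken in the support of $Q$, set
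$$\theta_i=-(B-1)\operatorname{dist}(i,\{x,y\}),\qquad\theta'=\theta+v.$$
Both parameters are admissible. The degree condition gives $\sum_ie^{\theta_i}\le2\sum_{j\ge0}2^{-j}=4$.

Items $x$ and $y$ have equal target mass under $\theta$. Under $\theta'$ their masses differ by at least $(e-1)/(4e)$. The targets are therefore at TV distance at least $(e-1)/(8e)>1/40$.

By (11), each comparison contributes divergence at most $\frac18\sum_{\{i,j\}}Q_{ij}(v_i-v_j)^2=1/(8R)$. Hence $N=\Omega(R)$. ∎
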